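\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,theorem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law for Private Information Retrieval from Decentralized Caching Databases with Limited File Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round private information retrieval (PIR) from a data center and decentralized uncoded caching databases, when each of the $K$ files may be split into only $F$ long packets. Each database stores a fraction $\mu$ of the packets, and the number of databases is unrestricted. With unlimited splitting, the normalized download cost is known to approach $1$ as databases are added. We show that with limited splitting it has a floor, governed by $p=\mu F<1$. As $p\to0$, the optimal cost over all placements and all retrieval schemes, linear or not, is $(2+o(1))/\sqrt p$, whereas any scheme without the data center costs at least $1/p$. Polynomially many databases suffice to come within any fixed factor above $1$ of this law. As a special case, the capacity of PIR on the star graph with $K$ files is $(1+o(1))/(2\sqrt K)$. For fixed $p$ and $K\to\infty$, we find the exact cost in two cases. If $p\ge(3-\sqrt5)/2$, it is $(1+p-p^2)/(2p-p^2)$, among all schemes. For smaller $p$ it is $2/(p+\sqrt p)$, among schemes whose databases give additive answers, a class that contains all linear schemes. The main ingredient of the converse is an entropy version of Tur\'an's theorem, which allows side information that is an arbitrary function of each file.
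\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads one of $K$ files from non-communicating databases, none of which may learn which file it is \cite{Chor}. Sun and Jafar \cite{SJ} found that with $N$ full replicas, the least download per desired bit is $1+1/N+\dots+1/N^{K-1}$. Attia, Kumar and Tandon \cite{AKT} solved the version in which each database holds only a centrally chosen fraction $\mu$ of the library, in uncoded form.

Decentralized caching \cite{MN} removes the central choice: the caches fill themselves independently. Its analysis cuts each file into a very large number of packets. Shanmugam et al.\ \cite{Shan} showed that, under clique-cover delivery, most of the gain disappears when this number is moderate, and \cite{SLB} studies caching with no splitting at all. In centralized PIR, the amount of splitting was reduced in \cite{WCJ}.

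Our starting point is the work of Wei, Arasli, Banawan and Ulukus \cite{WABU}. There, the user reaches $N$ independently filled databases together with a data center that holds everything. The optimal normalized download cost is
\begin{align}\label{eq:wabu}
\sum_{n=1}^{N+1}\binom{N}{n-1}\mu^{n-1}(1-\mu)^{N+1-n}\left(1+\frac1n+\dots+\frac1{n^{K-1}}\right).
\end{align}
For every $\mu>0$, this tends to $1$ as $N$ grows. It suggests that a large crowd of small caches makes privacy almost free, and that the data center is needed only to fill holes. However, \eqref{eq:wabu} rests on a law of large numbers in the number of pieces per file. Actual caches hold whole files, or a few chunks of each.

We ask what a crowd of caches can achieve when each file has only $F$ packets. The case $F=1$ is a form of PIR on graph-based storage \cite{RTY,JJ}, in which the storage pattern may be designed. Its simplest instance is the star graph, where a hub holds all $K$ files and each of $K$ leaves holds one. Sadeh, Gu and Tamo \cite{SGT} showed that the capacity of the star is of order $1/\sqrt K$, and Yao and Jafar \cite{YJ} found it exactly for $K=4$. The bounds known to us for large $K$ differ by a constant factor.

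In this work we show that databases cannot substitute for file splitting. If $p=\mu F<1$, the cost stays bounded away from $1$ however many databases are present. The data center then matters a great deal: for small $p$ it lowers the cost from at least $1/p$ to $(2+o(1))/\sqrt p$. We prove that the constant $2$ is optimal among all single-round schemes, which also settles the asymptotic capacity of the star graph. For large libraries we obtain the exact cost at every $p$. This last result covers all single-round schemes when $p\ge0.382$, and schemes with additive database answers otherwise.

For the achievability, the databases that lack the desired file cancel interference in the answer of the data center, while those that hold it deliver part of it directly. For the converse, the usual method of revealing files one at a time loses a factor $\sqrt2$. We recover this factor by revealing each file only in part, starting with the part about which the databases say the most.

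\section{System Model}

The files $W_1,\dots,W_K$ are independent and uniform, with $L$ bits each. Each file consists of $F$ packets of $L/F$ bits. The data center DB$_0$ stores all files. We write $[K]=\{1,\dots,K\}$, and $W_U=(W_k)_{k\in U}$ for $U\subseteq[K]$.

In the caching phase, each of the databases DB$_1,\dots,$DB$_N$ stores at most $m$ whole packets. The databases choose their packets independently, from a common distribution $P_H$. The resulting placement is known to everyone. The storage ratio is $\mu=m/(KF)$. We assume $1\le m<K$ and put
\begin{align}
p=\frac mK=\mu F.
\end{align}
Let $C_n$ be the set of files of which DB$_n$ holds a packet. Then $|C_n|\le m$.

In the retrieval phase, a user who wants $W_\theta$ sends queries $Q^{[\theta]}=(Q_0^{[\theta]},\dots,Q_N^{[\theta]})$. They take finitely many values and are independent of the files. DB$_n$ returns $A_n^{[\theta]}$, a function of its query and its content. The query determines the length of the answer, which may be zero. For each realization of the placement, we require
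\begin{align}
&Q_n^{[\theta]}\sim Q_n^{[1]},\qquad 0\le n\le N,\ \theta\in[K], \label{eq:priv}\\
&H\big(W_\theta\,\big|\,Q^{[\theta]},A_{0:N}^{[\theta]}\big)=o(L),\qquad\theta\in[K]. \label{eq:rel}
\end{align}
These are the privacy and reliability constraints. Let $D$ be the expected total length of the answers. The optimal normalized download cost $D^*$ is the infimum of $\limsup D/L$ over $N$, over $P_H$, and over sequences of schemes with $L\to\infty$. The capacity is $1/D^*$. Thus the packets may be long, but their number is fixed. This restriction, and the freedom to choose $N$, are the only substantive changes from \cite{WABU}.

We say that the databases give \emph{additive} answers if, for each $n\ge1$ and each query,
\begin{align}\label{eq:add}
A_n=\sum_{k\in C_n}h_{n,k}(W_k)
\end{align}
in some finite abelian group. The group and the functions $h_{n,k}$ may depend on the query and are otherwise arbitrary. No condition is placed on the data center or on the decoder. Every linear scheme is of this kind. Let $D^*_{\rm add}\ge D^*$ be the optimal cost within this class.

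\section{Main Results and Discussions}

Our first result is the square-root law. It makes no assumption on the form of the answers.

\begin{theorem}\label{thm:sqrt}
There is an absolute constant $c_0$ such that, for all $F$ and all $1\le m<K$,
\begin{align}
\frac{2}{\sqrt p}\left(1-c_0\,p^{1/10}\right)\le D^*\le\frac2{\sqrt p}.
\end{align}
The lower bound holds for every $N$ and every placement, including centrally designed ones.
\end{theorem}

\begin{corollary}\label{cor:star}
The capacity of single-round PIR on the star graph with $K$ files is $(1+o(1))/(2\sqrt K)$ as $K\to\infty$.
\end{corollary}

Our second result gives the exact cost for large libraries. Let $p_0=(3-\sqrt5)/2\approx0.382$, and define
\begin{align}\label{eq:Phi}
\Phi(p)=\begin{cases}\dfrac{2}{p+\sqrt p},&0<p\le p_0,\\[3mm]
\dfrac{1+p-p^2}{p\,(2-p)},&p_0\le p<1.\end{cases}
\end{align}
The two branches meet at $\Phi(p_0)=2$.

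\begin{theorem}\label{thm:exact}
Let $K\to\infty$ with $m/K\to p\in(0,1)$, and let $F$ be arbitrary. Then $D^*_{\rm add}\to\Phi(p)$. If $p\ge p_0$, then also $D^*\to\Phi(p)$.
\end{theorem}

The schemes behind these theorems use $\binom Km$ kinds of databases per packet index. The square-root law does not need so many.

\begin{proposition}\label{prop:poly}
For every $\epsilon>0$ there are $p_\epsilon>0$ and $c_\epsilon$ such that, whenever $p\le p_\epsilon$, the cost $(2+\epsilon)/\sqrt p$ is achievable by a linear scheme with $N\le(KF)^{c_\epsilon}$ decentralized databases.
\end{proposition}

Section~\ref{sec:ach} gives the schemes and Section~\ref{sec:conv} the converse. We begin with a small case.

\subsection{Motivating Example: $K=3$ and $F=m=1$}

Here each database holds one whole file, so $\mu=1/3$. Formula \eqref{eq:wabu} tends to $1$ as $N$ grows. We will see that $D^*=2$.

\subsubsection{Achievability Scheme}

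Each database stores a uniformly chosen file. For large $N$, with high probability the user finds a database for each file. The user asks the data center for one of $W_1+W_2$, $W_1+W_3$ and $W_2+W_3$, chosen uniformly. If the sum contains $W_\theta$, the user downloads the other summand from its database. Otherwise the user downloads $W_\theta$ from its database. Each of the three databases is contacted with probability $1/3$, whatever $\theta$ is. The cost is $2$.

\subsubsection{Converse Proof}\label{sec:exconv}

We set up notation for general $K$, $F$ and $m$. Fix the placement, and let
\begin{align}\label{eq:dn}
d_n=\frac1L H\big(A_n^{[\theta]}\,\big|\,Q_n^{[\theta]}\big),\qquad u=\sum_{n=1}^Nd_n.
\end{align}
By \eqref{eq:priv}, these numbers do not depend on $\theta$. The normalized download for this placement is at least $d_0+u$. We omit the superscript $\theta$ when it is clear.

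Let $\theta\in U\subseteq[K]$. Given the queries and $W_{U^c}$, a database with $C_n\cap U=\emptyset$ has a known answer. So \eqref{eq:rel} gives
\begin{align}\label{eq:cut}
\frac1LI(W_\theta;A_0\,|\,Q_0,W_{U^c})\ge1-\sum_{n\ge1:\ C_n\cap U\ne\emptyset}d_n-o(1).
\end{align}
By \eqref{eq:priv}, the joint law of $(Q_0,A_0,W_{[K]})$ is the same for all requests. Hence, for distinct $k$ and $l$, we may apply \eqref{eq:cut} to both terms on the right of
\begin{align}\label{eq:two}
d_0L\ge I(W_k;A_0\,|\,Q_0,W_{\{k\}^c})+I(W_l;A_0\,|\,Q_0,W_{\{k,l\}^c}).
\end{align}
In the example, averaging over $k$ and $l$ gives $d_0\ge(1-u/3)+(1-2u/3)-o(1)$. Therefore $d_0+u\ge2-o(1)$.

For small $p$, continuing the chain \eqref{eq:two} gives $d_0\ge\sum_{s\ge1}(1-sup)^+\approx1/(2up)$. This yields only $d_0+u\gtrsim\sqrt{2/p}$. Theorem~\ref{thm:sqrt} requires $d_0\gtrsim1/(up)$, which needs a different argument.

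\subsection{Further Examples and Numerical Results}

Without the data center, \eqref{eq:cut} with $U=\{\theta\}$ and a uniform $\theta$ gives $u\ge1/p-o(1)$. The table compares this bound with the cost $\Phi(p)$ that our scheme achieves for large $K$.
\begin{center}
\begin{tabular}{l|ccccc}
$p=\mu F$&$1/2$&$1/4$&$1/9$&$10^{-2}$&$10^{-4}$\\\hline
lower bound without the data center&$2$&$4$&$9$&$100$&$10000$\\
$\Phi(p)$&$5/3$&$8/3$&$9/2$&$18.2$&$198.0$
\end{tabular}
\end{center}
For $K=4$ and $m=1$, the finite-$K$ cost \eqref{eq:cost} below equals $12/5$ at $b=3$. This is the optimal cost for the star graph with four files \cite{YJ}.

\subsection{Remarks}

\begin{remark}
If $\mu F\ge1$, a database can store the same packet of every file. The scheme of \cite{SJ} then gives a cost tending to $1$ as $N\to\infty$. So, in the limit of large libraries, Theorem~\ref{thm:exact} shows that $\mu F=1$ is exactly the threshold for cost $1$.
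\end{remark}

\begin{remark}
The converse uses the storage constraint only through $|C_n|\le m$. It therefore also covers coded caches of any size, provided that each depends on at most $m$ files.
\end{remark}

\begin{remark}
Downloading sums over a partition of the files, and cancelling the unwanted terms, is the idea behind PIR with side information \cite{Kadhe}, the star graph scheme \cite{SGT}, and offline/online PIR \cite{CGK}. Splitting a sum among workers with cyclically assigned data is familiar from distributed computation \cite{WSJC}. Our scheme combines these ideas with a direct step, which makes use of the downloads that privacy forces from the holders of $W_\theta$.
\end{remark}

\begin{remark}
For uncoded side information, the key inequality of the converse, Lemma~\ref{lem:turan}, is essentially the acyclic-set bound of index coding \cite{BBJK} combined with the Caro--Wei form of Tur\'an's theorem \cite{AS}. For coded side information, successive conditioning loses a factor of $2$, as it does in coded caching \cite{YMA}. The layering that avoids this loss uses the convex envelope method of Witsenhausen and Wyner \cite{WW}. It is modeled on the Harder--Narasimhan filtration \cite{HN}.
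\end{remark}

\section{Achievability Scheme}\label{sec:ach}

It suffices to describe the retrieval for $F=1$. For general $F$, we run it separately on each packet index, using disjoint groups of databases.

\subsection{Retrieval from a Covering Design}

Let $\mathcal C$ be a family of $m$-subsets of $[K]$ in which every file belongs to a fraction $p$ of the members. Let $m<b\le K$. Suppose that the user can draw the following objects at random.
\begin{itemize}
\item[(D1)] A list of $b$-subsets of $[K]$, called blocks, that covers each file exactly $c$ times. Its distribution does not depend on $\theta$. The list has $cK/b$ blocks.
\item[(D2)] For each block $B\ni\theta$, a list of $b-1$ members of $\mathcal C$. They are contained in $B\setminus\{\theta\}$ and cover each file of $B\setminus\{\theta\}$ exactly $m$ times.
\end{itemize}
Suppose also that, for each $\theta$:
\begin{itemize}
\item[(D3)] All members of $\mathcal C$ that do not contain $\theta$ have the same expected number of appearances in the lists of (D2).
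\end{itemize}

\begin{lemma}\label{lem:scheme}
Let $T\ge1$ and $r=KTc(b-1)$. Suppose that each member of $\mathcal C$ is stored by $r$ databases. Then there is a linear scheme whose normalized downloads from the data center and from the databases are, respectively,
\begin{align}\label{eq:parts}
\frac{\rho\,K(K-m)}{b\,(K-m+b-1)}\le\rho\,\frac Kb
\qquad\text{and}\qquad
\frac{\rho\,K(b-1)}{m\,(K-m+b-1)}\le\rho\,\frac{b-1}m,
\end{align}
where $1\le\rho\le1+1/(TK-1)$.
\end{lemma}

\begin{Proof}
View each file as a vector of $\ell=Tcm(K-m+b-1)-1$ symbols from a field of characteristic $2$, whose size grows with $L$. Fix an $m\times(b-1)$ matrix $G$ in which any $m$ columns are independent. A \emph{request to $C\in\mathcal C$} asks a database storing $C$ for one linear form in the symbols of its files.

\emph{Indirect step.} Repeat the following $(K-m)T$ times, independently. Draw the lists (D1) and (D2). For each block $B$, download
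\begin{align}
X_B=\sum_{k\in B}V_{B,k}W_k
\end{align}
from the data center, where the $V_{B,k}$ are independent uniform $m\times\ell$ matrices.

Now let $B\ni\theta$, and let $E_1,\dots,E_{b-1}$ be its list. For $k\in B\setminus\{\theta\}$, let $G_k$ be the invertible matrix formed by the $m$ columns $i$ of $G$ with $k\in E_i$. Index the rows of $G_k^{-1}V_{B,k}$ by these $i$. Send to $E_i$ the request
\begin{align}
\xi_i=\sum_{k\in E_i}\big(\text{row $i$ of }G_k^{-1}V_{B,k}\big)\,W_k.
\end{align}
Then $G\xi=\sum_{k\in B\setminus\{\theta\}}V_{B,k}W_k$, so the user learns $V_{B,\theta}W_\theta$. In total, this step makes $(K-m)Tc(b-1)$ requests and yields $(K-m)Tcm$ equations in $W_\theta$.

\emph{Direct step.} Choose a uniform member $C\ni\theta$ of $\mathcal C$, and make $mTc(b-1)$ requests to it. They share one uniform form on the files of $C\setminus\{\theta\}$, and have independent uniform forms on $W_\theta$. Subtracting the first answer from the others yields $mTc(b-1)-1$ equations in $W_\theta$.

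The two steps make $r$ requests. For each $C$, assign the requests to $C$ to distinct databases, chosen uniformly among its $r$ databases.

\emph{Reliability.} The user has $\ell$ independent uniform equations in $\ell$ unknowns. They are nonsingular with probability tending to $1$ as the field grows.

\emph{Privacy.} The data center sees blocks and matrices whose law does not depend on $\theta$. By (D3), the expected number of requests to a member not containing $\theta$ is
\begin{align}
\frac{(K-m)Tc(b-1)}{(1-p)|\mathcal C|}=\frac r{|\mathcal C|}.
\end{align}
For a member containing $\theta$, it is $mTc(b-1)/(p|\mathcal C|)=r/|\mathcal C|$. So each database is contacted with probability $1/|\mathcal C|$, for every $\theta$. When contacted, it sees a single uniform linear form on its files, because each $G_k^{-1}V_{B,k}$ is uniform.

\emph{Cost.} The data center sends $(K-m)T\cdot(cK/b)\cdot m$ symbols, and the databases send $r$. Dividing by $\ell$ gives \eqref{eq:parts} with $\rho=(\ell+1)/\ell$. The bounds follow from $K-m+b-1\ge K$.
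\end{Proof}

\subsection{Placement and the Upper Bounds}

A \emph{type} is a pair consisting of a packet index and a member of $\mathcal C$. Let $J$ be the number of types. Each database picks a uniform type, and stores that packet of those files. Take $N=rJ\lceil\ln(rJ/\eta)\rceil$, and divide the databases into $r$ equal batches. By a union bound, every batch contains every type with probability at least $1-\eta$. If this fails, the user downloads the whole library from the data center. This adds at most $\eta K$ to the cost.

Let $\mathcal C$ consist of all $m$-subsets. For (D1), arrange $[K]$ in a uniformly random cyclic order and take all $K$ arcs of length $b$. For (D2), arrange $B\setminus\{\theta\}$ in a uniformly random cyclic order and take all $b-1$ arcs of length $m$. Property (D3) holds by symmetry. Letting $T\to\infty$ and $\eta\to0$, we obtain
\begin{align}\label{eq:cost}
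D^*_{\rm add}\le\frac{K\,[\,m(K-m)+b(b-1)\,]}{b\,m\,(K-m+b-1)}\le\frac Kb+\frac{b-1}m,\qquad m<b\le K.
\end{align}
The choice $b=\lfloor\sqrt{Km}\rfloor+1$ gives the upper bound of Theorem~\ref{thm:sqrt}.

If $m/K\to p$ and $b/K\to\beta$, the middle expression in \eqref{eq:cost} tends to
\begin{align}
\frac{p(1-p)+\beta^2}{\beta p\,(1-p+\beta)}.
\end{align}
Take $\beta=\min\{1,p+\sqrt p\}$. Since $p+\sqrt p\le1$ exactly when $p\le p_0$, the limit is $\Phi(p)$. This proves the upper bounds of Theorem~\ref{thm:exact}.

For Corollary~\ref{cor:star}, only one database per file is available, and we use the following simple scheme (cf.\ \cite{SGT}). Let $s=\lceil\sqrt K\rceil$. Partition the files at random into at most $s$ blocks of size at most $s$, and download the block sums from the hub. Download the other files of the block of $\theta$ from their leaves. Each leaf other than $\theta$ is contacted with the same probability $\pi\le(s-1)/(K-1)$. Contact leaf $\theta$ with probability $\pi$ as well. The scheme is private and costs at most $s+K\pi\le2s$.

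\subsection{Polynomially Many Databases}

We prove Proposition~\ref{prop:poly}, with $O(\epsilon)$ in place of $\epsilon$. Let $\epsilon<1$, $T=1$ and $\eta=1/K$. If $m\le\epsilon^{-3}$, the design above has $J\le FK^m$ and $r\le K^3$, and we are done.

Otherwise, for small $p$, choose a prime $s$ with $1+\epsilon\le s\sqrt p\le1+2\epsilon$. Let $K'=s^t$ be the least power of $s$ that is at least $K$. Then $t\ge3$ and $K'\le sK$. Pad the library with zero files, and identify the $K'$ files with the points of $\mathbb F_s^t$. Let $\mathcal C$ be the family of affine subspaces, or flats, of codimension $2$. Each has $m'=s^{t-2}$ points.

For (D1), take a uniformly random class of parallel hyperplanes, so that $b=s^{t-1}$ and $c=1$. For (D2), take the sets $\{x\in B:f(x-\theta)=1\}$, where $f$ runs over the $b-1$ nonzero linear forms on $B-\theta$. Each point of $B\setminus\{\theta\}$ lies in $m'$ of these sets. A flat missing $\theta$ spans a unique hyperplane together with $\theta$, so (D3) holds. By Lemma~\ref{lem:scheme} with parameters $(K',m')$, each of the two downloads is at most $\rho s$.

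A flat may contain more than $m$ true files. If it contains $Z$ of them, split these into $\lceil Z/m\rceil$ pieces of size at most $m$, and use the pieces as types. A request to the flat is sent to one database for each piece, restricted to that piece, and the user adds the answers. This preserves privacy. All flats receive the same expected number of requests, so the download from the databases is multiplied by $E\lceil Z/m\rceil$, for a uniform flat.

Here $\nu=EZ=K/s^2\le m/(1+\epsilon)$. Two given points lie in the flat with probability at most $s^{-4}$, so $\operatorname{Var}Z\le\nu$. For $Z>m$ we have $Z/m\le(Z-\nu)^2/(m-\nu)^2$. Hence
\begin{align}
E\lceil Z/m\rceil\le1+\frac{\nu}{(m-\nu)^2}\le1+\frac4{\epsilon^2m}\le1+4\epsilon.
\end{align}
The total cost is at most $\rho s(2+4\epsilon)+1$, which is $(2+O(\epsilon))/\sqrt p$ for small $p$. Both $J$ and $r$ are polynomial in $KF$.

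\section{Converse Proof}\label{sec:conv}

We first prove an entropy inequality that does not mention privacy, and then apply it to the answer of the data center. All random variables take finitely many values.

\subsection{An Entropy Version of Tur\'an's Theorem}

The first lemma divides a file into layers, according to how much a random observation reveals about each layer.

\begin{lemma}\label{lem:peel}
Let $R$ be independent of $W$, and let $Z$ be a function of $(R,W)$. Let $0=\sigma_1<\sigma_2<\dots<\sigma_g$. There are random variables $Y^1,\dots,Y^g$, with $Y^1$ constant and $(W,Y^1,\dots,Y^g)$ independent of $R$, that have the following properties.
\begin{itemize}
\item[(a)] For each $s$, and each $U$ such that $(W,Y^s,U)$ is independent of $R$,
\begin{align}
\sigma_s\,I(U;Z\,|\,R,Y^s)\le I(U;W\,|\,Y^s).
\end{align}
\item[(b)] The numbers $x_s=H(W\,|\,Y^s)$ are nonincreasing, and
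\begin{align}
\sum_{s=2}^g\frac{x_{s-1}-x_s}{\sigma_s}\le H(Z\,|\,R).
\end{align}
\end{itemize}
\end{lemma}

\begin{Proof}
Given $Y^{s-1}$, let $Y^s=(Y^{s-1},V)$ minimize
\begin{align}\label{eq:obj}
\sigma_sH(Z\,|\,R,Y^s)-H(W\,|\,Y^s)
\end{align}
over all $V$ such that $(W,Y^{s-1},V)$ is independent of $R$. The minimum is attained. Indeed, for each value of $Y^{s-1}$, a choice of $V$ writes the conditional law of $W$ as a mixture, and \eqref{eq:obj} is the average of a continuous function over this mixture. By Carath\'eodory's theorem, a bounded number of components suffices.

Comparing $V$ with $(V,U)$ gives (a) for $s\ge2$, and the case $s=1$ is trivial. Comparing $V$ with a constant gives
\begin{align}
x_{s-1}-x_s\le\sigma_s\big[H(Z\,|\,R,Y^{s-1})-H(Z\,|\,R,Y^s)\big].
\end{align}
Divide by $\sigma_s$ and sum over $s$ to get (b).
\end{Proof}

\medskip
In the next lemma, $X$ is a common message. Receiver $i$ is interested in $W_i$, and has some coded side information about each of the other files.

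\begin{lemma}\label{lem:turan}
Let $W_1,\dots,W_M$ be independent, and let $X$ be a function of them. For each $i$, let $R_i$ be independent of $(W_1,\dots,W_M)$. For $k\ne i$, let $Z_{i,k}$ be a function of $(R_i,W_k)$, and put $Z_i=(Z_{i,k})_{k\ne i}$. Define
\begin{align}
\delta=\frac1M\sum_iI(W_i;X\,|\,R_i,Z_i),\qquad
e=\frac1{M(M-1)}\sum_{i\ne k}H(Z_{i,k}\,|\,R_i).
\end{align}
Then, for every $\lambda>0$ and every integer $1\le g<M$,
\begin{align}\label{eq:turan}
\left(\frac{M-1}{M-g}+\frac{2\lambda}g\right)H(X)\ge2\lambda\delta-\lambda^2e.
\end{align}
\end{lemma}

Taking $\lambda=\delta/e\ll g\ll M$ gives $H(X)\gtrsim\delta^2/e$. This is asymptotically tight when the receivers form equal disjoint cliques and $X$ lists the sum of the files in each clique.

\begin{Proof}
Put $\Delta=2\lambda/g$, $\sigma_s=(s-1)\Delta$ and $\kappa=(M-1)/(M-g)$.

\emph{Step 1: layering each file.} For each $k$, apply Lemma~\ref{lem:peel} to $W_k$, with $R=(i,R_i)$ and $Z=Z_{i,k}$, where $i$ is uniform on $[M]\setminus\{k\}$. Call the resulting variables $Y_k^s$. Generate them independently for different files, and independently of the $R_i$. Let
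\begin{align}
x_{k,s}=H(W_k|Y_k^s),\quad y_k=H(W_k|X,R_k,Z_k),\quad e_k=\frac1{M-1}\sum_{i\ne k}H(Z_{i,k}|R_i).
\end{align}
Since $W_k$ is independent of $(R_k,Z_k)$, the average of $H(W_k)-y_k$ is $\delta$. Summation by parts gives
\begin{align}
\Delta\sum_{s=1}^gx_{k,s}=\sum_{s=2}^g\sigma_s(x_{k,s-1}-x_{k,s})+2\lambda x_{k,g}.
\end{align}
By property (b) and the inequality $\sigma_s+\lambda^2/\sigma_s\ge2\lambda$, it follows that
$\Delta\sum_sx_{k,s}+\lambda^2e_k\ge2\lambda H(W_k)$.
Subtract $2\lambda y_k=g\Delta y_k$ and average over $k$:
\begin{align}\label{eq:step1}
\frac\Delta M\sum_{k=1}^M\sum_{s=1}^g(x_{k,s}-y_k)\ge2\lambda\delta-\lambda^2e.
\end{align}

\emph{Step 2: a chain of partial revelations.} Fix distinct indices $k_1,\dots,k_g$. For $1\le s\le g+1$, define
\begin{align}
S_s=\Big(Y^1_{k_1},\dots,Y^g_{k_g},\ \big(W_k:k\notin\{k_s,\dots,k_g\}\big)\Big).
\end{align}
Thus $S_{s+1}=(S_s,W_{k_s})$, the last variable $S_{g+1}$ determines $X$, and the files are conditionally independent given any $S_s$. Let
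\begin{align}
a_t=I(W_{k_t};X\,|\,S_t),\qquad b_t(i)=I(Z_{i,k_t};X\,|\,S_t,R_i)\quad(i\ne k_t).
\end{align}
The chain rule gives $\sum_ta_t\le H(X)$. Apply property (a) to the file $k_t$ with $U=(X,S_t)$. The other entries of $S_t$ are independent of $(W_{k_t},Y^t_{k_t})$, so
\begin{align}\label{eq:sdpi}
\frac{\sigma_t}{M-1}\sum_{i\ne k_t}b_t(i)\le a_t.
\end{align}

Now fix $s$ and let $i=k_s$. In the next two displays, every term is also conditioned on $R_i$. We have $H(W_i|S_s,Z_i)=x_{i,s}$ and $H(W_i|X,S_s,Z_i)\le y_i$. Hence
\begin{align}\label{eq:demand}
x_{i,s}-y_i\le I(W_i;X\,|\,S_s,Z_i)\le I(W_i,Z_i;X\,|\,S_s)=a_s+I(Z_i;X\,|\,S_{s+1}).
\end{align}
For $t>s$ and $k=k_t$, the variables $Z_i$ and $W_k$ are independent given $(S_t,Z_{i,k})$. Therefore
\begin{align}
I(Z_i;X\,|\,S_t)&=b_t(i)+I(Z_i;X\,|\,S_t,Z_{i,k})\notag\\
&\le b_t(i)+I(Z_i;X,W_k\,|\,S_t,Z_{i,k})\notag\\
&=b_t(i)+I(Z_i;X\,|\,S_{t+1}).\label{eq:tele}
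\end{align}
Iterate \eqref{eq:tele}, insert the result in \eqref{eq:demand}, and sum over $s$. This gives
\begin{align}\label{eq:step2}
\sum_{s=1}^g(x_{k_s,s}-y_{k_s})\le\sum_{t=1}^ga_t+\sum_{t=2}^g\sum_{s<t}b_t(k_s).
\end{align}

\emph{Step 3: averaging.} Choose the sequence $k_1,\dots,k_g$ uniformly. The number $a_t$ and the function $b_t$ depend only on $k_t,\dots,k_g$, because $S_t$ contains all other files in full. Given $k_t,\dots,k_g$, each $k_s$ with $s<t$ is uniform on a set of at least $M-g$ indices different from $k_t$. By \eqref{eq:sdpi},
\begin{align}
E\Big[\sum_{s<t}b_t(k_s)\,\Big|\,k_t,\dots,k_g\Big]\le\frac{t-1}{M-g}\sum_{i\ne k_t}b_t(i)\le\frac\kappa\Delta\,a_t.
\end{align}
So the right side of \eqref{eq:step2} has expectation at most $(1+\kappa/\Delta)H(X)$. By \eqref{eq:step1}, its left side has expectation at least $(2\lambda\delta-\lambda^2e)/\Delta$. Multiplying by $\Delta$ gives \eqref{eq:turan}.
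\end{Proof}

\subsection{Arbitrary Answers and Small $p$}\label{sec:small}

From here on, we fix a placement and use the notation \eqref{eq:dn}. Each bound holds for every placement, and hence also on average.

Choose a uniform $M$-subset $\Gamma$ of $[K]$. Condition on $\Gamma$, on the files outside $\Gamma$, and on a value of $Q_0$. Then $X=A_0$ is a function of the independent files $W_\Gamma$. For $i\in\Gamma$, let $R_i$ have the conditional law of $Q^{[i]}$ given this value of $Q_0$. For $k\in\Gamma\setminus\{i\}$, let
\begin{align}
Z_{i,k}=\big(A_n^{[i]}:\ n\ge1,\ C_n\cap\Gamma=\{k\}\big).
\end{align}
Under the conditioning, this is a function of $(R_i,W_k)$. So Lemma~\ref{lem:turan} applies. We average its conclusion over the conditioning. Privacy against the data center is used here: $Q_0$ has the same law for every request $i$.

The average of $H(X)$ is at most $d_0L$. Each database holds a uniformly chosen file with probability at most $p$, so the average of $e$ is at most $upL$.

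To bound $\delta$, note that $(R_i,Z_i)$ determines the answer of every database, except those for which $C_n\cap\Gamma$ is $\{i\}$ or has at least two elements. For uniform $\Gamma$ and $i\in\Gamma$, a given database is exceptional with probability at most $p+M^2p^2/2$. By \eqref{eq:rel}, $H(W_i|X,R_i,Z_i)$ is on average at most $o(L)$ plus the entropies $d_nL$ of the exceptional answers. So the average of $\delta$ is at least $[1-u(p+M^2p^2/2)]L-o(L)$. Lemma~\ref{lem:turan} now gives
\begin{align}\label{eq:small}
\left(\frac{M-1}{M-g}+\frac{2\lambda}g\right)d_0+\big(\lambda^2p+2\lambda p+\lambda M^2p^2\big)\,u\ge2\lambda-o(1).
\end{align}

Take $\lambda=p^{-1/2}$, $g=\lceil p^{-3/5}\rceil$ and $M=\lfloor p^{-7/10}\rfloor$. We have $M\le1/p\le K$, and $g<M$ for small $p$. Both coefficients on the left of \eqref{eq:small} are $1+O(p^{1/10})$. Letting $L\to\infty$ proves the lower bound of Theorem~\ref{thm:sqrt} for small $p$. For the remaining $p$, the bound is trivial once $c_0$ is large. The case $F=m=1$, with one database per file, completes the proof of Corollary~\ref{cor:star}.

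\subsection{Additive Answers and $p\le p_0$}

Condition only on $Q_0$, and apply Lemma~\ref{lem:turan} to all $M=K$ files. Define $X$ and $R_i$ as before. With the functions in \eqref{eq:add} for the request $i$, let
\begin{align}
Z_{i,k}=\big(h_{n,k}(W_k):\ n\ge1,\ k\in C_n,\ i\notin C_n\big).
\end{align}
Then $(R_i,Z_i)$ determines the answers of all databases with $i\notin C_n$. Also,
\begin{align}
H\big(h_{n,k}(W_k)\,\big|\,Q_n\big)=H\big(A_n\,\big|\,Q_n,W_{\{k\}^c}\big)\le d_nL.
\end{align}
Write $p_n=|C_n|/K$. After averaging over $Q_0$, we obtain
\begin{align}
\frac\delta L\ge1-\sum_{n\ge1}d_np_n-o(1),\qquad
\frac eL\le\frac K{K-1}\sum_{n\ge1}d_np_n(1-p_n).
\end{align}
Take $g=\lceil\sqrt K\rceil$ and $\lambda=1/(p+\sqrt p)$, where $p$ is the limit of $m/K$. Letting $L\to\infty$ in Lemma~\ref{lem:turan} gives
\begin{align}
\big(1+O(K^{-1/2})\big)d_0+\sum_{n\ge1}d_n\Big[2\lambda p_n+\frac K{K-1}\lambda^2p_n(1-p_n)\Big]\ge2\lambda.
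\end{align}
The bracket increases with $p_n$ on $[0,1/2]$, and $p_n\le m/K\to p<1/2$. As $K\to\infty$, the bracket is therefore at most
\begin{align}
2\lambda p+\lambda^2p(1-p)+o(1)=\frac{2\sqrt p}{1+\sqrt p}+\frac{1-\sqrt p}{1+\sqrt p}+o(1)=1+o(1).
\end{align}
Hence $\liminf D^*_{\rm add}\ge2\lambda=\Phi(p)$.

\subsection{Arbitrary Answers and $p\ge p_0$}

In this range, the argument of Section~\ref{sec:exconv} suffices. Let $\alpha=(1-p)/(2p-p^2)$. The condition $p\ge p_0$ is equivalent to $\alpha\le1$. So \eqref{eq:two} remains true when its second term is multiplied by $\alpha$.

Apply \eqref{eq:cut} to both terms, and average over distinct $k$ and $l$. As $K\to\infty$, a set of at most $m$ files contains $k$ with probability at most $p+o(1)$. It meets $\{k,l\}$ with probability at most $2p-p^2+o(1)$. After letting $L\to\infty$, we get
\begin{align}
d_0+\big[p+\alpha(2p-p^2)+o(1)\big]u\ge1+\alpha.
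\end{align}
The bracket is $1+o(1)$, and $1+\alpha=\Phi(p)$. Thus $\liminf D^*\ge\Phi(p)$, which completes the proof of Theorem~\ref{thm:exact}.

\section{Conclusion}

We studied single-round PIR from a data center and an unrestricted number of decentralized uncoded caches, with $F$ packets per file. For small $p=\mu F$, the optimal cost is $(2+o(1))/\sqrt p$ among all schemes. Decentralization costs nothing to first order, and the data center gives a quadratic saving. The same converse gives the asymptotic capacity of the star graph. For large libraries, the cost is exactly $\Phi(p)$ in \eqref{eq:Phi}, among all schemes when $p\ge p_0$ and among schemes with additive database answers when $p<p_0$. We have not determined whether non-additive answers can improve on $\Phi(p)$ at a fixed $p<p_0$, although Theorem~\ref{thm:sqrt} limits any such gain to a factor $1+O(p^{1/10})$. The exact cost for a prescribed number of databases also remains open.

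\end{document}
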